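# Converse Passivity Theorems for Incentive Design with Partially Designable Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy maker wants to bring a large population of learning agents, and an exogenous system (ES) that they drive, to an equilibrium at which every strategy is used. Intrinsic payoffs may depend on the population and ES states. Rewards are confined to a subspace, which leaves $d$ directions of strategy change unpriced. We ask when the goal can be met from every initial state for every $\delta$-passive, positively correlated, Nash stationary learning rule.

We give an exact answer in two settings: a stable linear ES with affine payoffs and $d\ge4$; and a stable ES with compact state space, smooth payoffs that do not depend on its state, and $d\ge3$. In both, the goal can be met, robustly to small linear payoff perturbations, if and only if the payoffs are strictly antipassive along the unpriced directions. If they are, one static price works for all rules. If they are not, then after an arbitrarily small perturbation some rule has a periodic motion that no reward signal can disturb. For nonlinear ESs that are locally exponentially stable, with a nondegenerate target and $d\ge5$, we prove that a Popov inequality is necessary.

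## I. Introduction

Passivity makes it possible to design incentives for agents whose learning rule is unknown. Certório, Martins, La and Arcak [1] used it to stabilize a population together with an exogenous system (ES), such as an epidemic, that responds to the agents' choices. Their mechanism works for every rule that is $\delta$-passive, positively correlated and Nash stationary. We call such rules *admissible*.

In [1] the policy maker sets the payoff of every strategy, and the ES reaches the agents only through the mechanism. The conclusion of [1] proposes removing both restrictions. Doing so creates a feedback loop that the policy maker cannot cancel: agents move among strategies that carry no reward, the ES responds, and the payoffs of those strategies change.

One can assume that this loop is passive and proceed as before. It is much less clear whether anything is lost by doing so. A learning rule is memoryless and time invariant, and it obeys several constraints besides passivity. The policy maker might also identify the rule, offer very large rewards, or act on the unpriced strategies indirectly. We show that, with enough unpriced directions, none of this removes the need for a passivity condition.

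### A. Contributions

Let $d$ be the number of unpriced directions. If rewards can be attached to all but $j\ge1$ strategies, then $d=j-1$. All data are smooth, and the target uses every strategy.

1. **Obstructions (Theorem 1).** We construct admissible rules with a periodic motion that persists under every reward signal and attracts nearby states under bounded rewards. For a locally exponentially stable ES and a nondegenerate target, such a rule exists if $d\ge5$ and a Popov inequality fails. It also exists if $d\ge4$, antipassivity fails, and the unpriced steady-state gain is not symmetric.

2. **A mechanism (Theorem 2).** For any $d$, a strict dissipation inequality along the unpriced directions, with conditions on the steady-state payoffs, yields a static price that stabilizes the target for all admissible rules.

3. **An exact criterion (Theorem 3).** In the two settings of the abstract, the necessary and sufficient conditions coincide once robustness to small linear perturbations is required. Knowing the rule and having an unlimited budget then solve no additional problem.

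4. **A converse for population games (Corollary 1).** If no admissible rule cycles in a real-analytic game, then the game is contractive or satisfies the Frobenius integrability condition. For affine games with at least four strategies and a nondegenerate interior equilibrium, the alternatives are contractive games and potential games.

## II. Related Works

The two classical convergence theorems for population games cover potential games, through positive correlation [2], and contractive games [3]. Fox and Shamma [4] recast the second as a passivity theorem, and Arcak and Martins [5] extended it to $\delta$-dissipativity. Counterclockwise dissipativity [6] plays the same role for the first. Hankins et al. [7] combine the two notions, and Jeng and Martins [8] treat anticipatory payoffs. These results give sufficient conditions on the payoffs.

The design method of [1] originates in epidemic population games [9]. Costs that depend on the epidemic state appear in [10], where fully designable rewards cancel them. Zhang, Du and Dong [11] study steering with limited influence on payoffs, for learners whose rule is known.

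The converse results in this literature that we know of concern the other half of the loop. They ask what a learning rule must satisfy to be stable against a class of games [12], [13], [14]. General converse passivity theorems [15] allow the destabilizing element to have memory. For memoryless scalar nonlinearities, Popov's criterion [16] is known not to be necessary [17]. Our rules are memoryless, and a single rule has to defeat every controller.

We borrow several ideas. Adding a multiple of the positive correlation inequality to the $\delta$-passivity inequality is the device of [1]. Theorem 2 combines it with the methods of [4], [5] and a standard high-gain argument, so the main novelty lies in Theorem 1. That proof uses:

- the integrable excess payoff rules of [3];
- the separation argument behind the lossless S-procedure [18];
- small loops of the kind underlying Carathéodory's accessibility theorem [19];
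- the logarithmic cutoff used to prove Gromov's local flexibility lemma [20].

## III. Population Games and Learning Rules

The population state $x$ lies in the simplex $\mathbb X\subset\mathbb R^n$, whose tangent space is $\mathbb T=\{v:\mathbf 1\cdot v=0\}$. Under a payoff vector $p$ it evolves by

$$\dot x=V(x,p),\qquad V_i(x,p)=\sum_j\big(x_j\tau_{ji}(x,p)-x_i\tau_{ij}(x,p)\big).\tag{1}$$

The learning rule $\tau:\mathbb X\times\mathbb R^n\to[0,\bar\tau]^{n\times n}$ is locally Lipschitz, and $\bar\tau$ may depend on the rule. We read the Lipschitz assumptions of [1] locally, as its excess payoff examples require. Let $\mathscr M(p)=\arg\max_{x\in\mathbb X}p\cdot x$.

**Definition 1.** A rule is *admissible* if it has the following properties.

- *Nash stationarity:* $V(x,p)=0$ if and only if $x\in\mathscr M(p)$.
- *Positive correlation:* $p\cdot V(x,p)>0$ whenever $V(x,p)\ne0$.
- *$\delta$-passivity:* there are a differentiable $\mathcal S\ge0$ and a locally Lipschitz $\mathcal P\ge0$, each vanishing exactly where $V$ does, such that
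$$\nabla_x\mathcal S\cdot V+\nabla_p\mathcal S\cdot u\le-\mathcal P+u\cdot V\qquad\text{for all }u\in\mathbb R^n.$$

The last inequality is affine in $u$, so it is equivalent to

$$\nabla_p\mathcal S=V,\qquad \nabla_x\mathcal S\cdot V\le-\mathcal P.\tag{2}$$

Since $V\in\mathbb T$, adding a multiple of $\mathbf 1$ to $p$ changes neither $\mathcal S$ nor $V$.

### A. Partially designable payoffs

The ES state $y\in\mathbb Y\subset\mathbb R^m$ and the payoffs satisfy

$$\dot y=f(y,x),\qquad p=F(y,x)+r,\qquad r(t)\in\mathcal R.\tag{3}$$

Here $f$ and $F$ are $C^\infty$ near $\mathbb Y\times\mathbb X$, solutions of the ES remain in $\mathbb Y$ for all $t\ge0$, and $\mathcal R\subset\mathbb R^n$ is a subspace. Rewards may have either sign. The model of [1] has $F$ constant and $\mathcal R=\mathbb R^n$.

The space of *unpriced directions* is

$$\mathcal N=\mathbb T\cap\mathcal R^\perp,\qquad d=\dim\mathcal N.$$

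Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal N$ and $\mathbb T\cap\mathcal N^\perp$. Because $\mathcal N^\perp=\mathcal R+\mathbb R\mathbf 1$, we may and do take $\mathcal R=\mathcal N^\perp$. A *reward signal* is a measurable, locally bounded function $r(t)$ with $\Pi r(t)=0$.

A *target* is a point $(y^*,x^*)$ with $x^*\in\operatorname{int}\mathbb X$ that some constant reward makes an equilibrium. That is, $f(y^*,x^*)=0$ and $\Pi F(y^*,x^*)=0$.

**Definition 2.** The target is *steerable* if, for every admissible rule and every initial state, some reward signal gives $(y,x)(t)\to(y^*,x^*)$.

The signal may depend on the rule and on the initial state. Steerability is therefore necessary for the success of any mechanism, including dynamic and adaptive ones.

**Definition 3.** A *locked cycle* of a rule is a trajectory $(y^\circ,x^\circ)$, with $x^\circ$ periodic and nonconstant, such that:

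1. it solves (1) and (3) for every reward signal;
2. for each $R$, there is a neighborhood of $(y^\circ,x^\circ)(0)$ from which every solution with $|r(t)|\le R$ satisfies $x(t)-x^\circ(t+\theta_0)\to0$ for some $\theta_0$.

Solutions are unique, so a locked cycle of an admissible rule excludes steerability.

### B. Rules that follow a prescribed loop

Fix $x_0\in\operatorname{int}\mathbb X$. To each $(x,p)$ associate $w=(a,b,\phi,h)$, where

$$a=\Pi(x-x_0),\qquad b=\Pi'(x-x_0),\qquad\phi=\Pi p,\qquad h=-p\cdot b.\tag{4}$$

When $b=0$, no reward affects $w$.

Given a smooth embedded closed curve $a(\cdot)$ in $\mathcal N$, choose a periodic orthonormal frame $n_k(\cdot)$ of its normal spaces. Nearby points are uniquely of the form $a(\theta)+\sum_k\varrho_kn_k(\theta)$. The *tube field* $W$ is defined by $\dot\theta=1$, $\dot\varrho=-\varrho$. On the curve, $W=\dot a$ and $\nabla\theta=\dot a/|\dot a|^2$.

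**Lemma 1.** *Let $\phi_0,e\in\mathcal N$ satisfy $\phi_0\cdot e>0$. For small $\varepsilon>0$, let $(a_\varepsilon(t),\phi_\varepsilon(t))$ be smooth closed curves in $\mathcal N\times\mathcal N$ such that:*

*(L1) $a_\varepsilon$ is embedded, and $(a_\varepsilon,\phi_\varepsilon)\to(0,\phi_0)$ uniformly as $\varepsilon\to0$;*

*(L2) $\phi_\varepsilon\cdot\dot a_\varepsilon>0$ at all times, and $\oint\dot a_\varepsilon\cdot\dot\phi_\varepsilon\,dt>0$;*

*(L3) $e\cdot\phi_\varepsilon(t)=\psi_\varepsilon(a_\varepsilon(t))$, where the functions $\psi_\varepsilon$ are smooth on a fixed ball about $0$ and satisfy $|\nabla\psi_\varepsilon|\le C$ and $e\cdot\nabla\psi_\varepsilon\ge1/C$ there, with $C$ independent of $\varepsilon$.*

*Then, for each sufficiently small $\varepsilon$, there are a smooth admissible rule and a neighborhood $\mathcal O$ of the loop $\Gamma=\{(a_\varepsilon(t),0,\phi_\varepsilon(t),0)\}$ such that*

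$$V(x,p)=W(a)-b\qquad\text{whenever }w\in\mathcal O.\tag{5}$$

*Proof.* We construct the storage function and obtain the rule from (2).

*Step 1: a base rule.* Multiply $e$ and $\psi_\varepsilon$ by a small positive constant so that $z=x_0+e\in\mathbb X$, and put $c=\phi_0\cdot e/2$. Choose smooth functions $\vartheta$ and $\chi$ as follows:

- $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,\infty)$, and $\vartheta(\ell)=\ell$ for $\ell\ge c$;
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes exactly on $[c,\infty)$.

With $\hat p=p-(p\cdot x)\mathbf 1$ and $\ell=z\cdot\hat p$, set

$$\mathcal S_0=1-\chi(\ell)E+\vartheta(\ell),\qquad E=\exp\Big(-\sum_j\vartheta(\hat p_j)\Big).$$

Its partial derivatives with respect to $\hat p$ are

$$\rho_j=\chi(\ell)E\,\vartheta'(\hat p_j)+\big(\vartheta'(\ell)-\chi'(\ell)E\big)z_j,$$

which are nonnegative and bounded. Hence

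$$V_0:=\nabla_p\mathcal S_0=\rho-(\mathbf 1\cdot\rho)x,\qquad p\cdot V_0=\hat p\cdot\rho,\qquad\nabla_x\mathcal S_0\cdot V_0=-(\mathbf 1\cdot\rho)\,\hat p\cdot\rho.$$

If $x\in\mathscr M(p)$, then $\hat p\le0$, so $\mathcal S_0=0$ and $\rho=0$. Otherwise some $\hat p_j>0$, so $\mathcal S_0>0$ and

$$\hat p\cdot\rho=\chi(\ell)E\sum_j\hat p_j\vartheta'(\hat p_j)+\ell\big(\vartheta'(\ell)-\chi'(\ell)E\big)>0.$$

Indeed, both terms are nonnegative, the first is positive if $\ell<c$, and the second is positive if $\ell\ge c$.

*Step 2: allowed modifications.* In the variables (4), $\ell=\phi\cdot(e-a)+h$. Let $\Omega$ be an open ball about $w_0=(0,0,\phi_0,0)$ on whose closure $\ell>c$ and $x_0+a+b\in\operatorname{int}\mathbb X$. For $w\in\Omega$,

$$\mathcal S_0=\Sigma^0(w):=1+\phi\cdot(e-a)+h.$$

For any smooth $\Sigma$ on $\Omega$, write its partial gradients with subscripts. The chain rule for $\mathcal S=\Sigma(w)$ and $V=\nabla_p\mathcal S$ gives

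$$V=\Sigma_\phi-\Sigma_hb,\tag{6}$$

$$p\cdot V=\phi\cdot\Sigma_\phi+h\Sigma_h,\tag{7}$$

$$\nabla_x\mathcal S\cdot V=\Sigma_a\cdot\Sigma_\phi-\Sigma_h\,b\cdot\Sigma_b-h\Sigma_h^2.\tag{8}$$

Call $\Sigma$ *good* at $w$ if $\Sigma>0$, (7) is positive and (8) is negative. This is an open condition on $(w,\Sigma,\nabla\Sigma)$, and it is preserved when $\Sigma$ is multiplied by a positive constant. The function $\Sigma^0$ is good on $\Omega$, since (7) and (8) equal $\ell$ and $-\ell$.

Suppose that $\Sigma$ is good on $\Omega$ and equals $K\Sigma^0$ outside a compact subset, for some $K>0$. Set $\mathcal S=\Sigma(w)$ when $w\in\Omega$, and $\mathcal S=K\mathcal S_0$ otherwise. Then $\mathcal S$ is smooth, and $V=\nabla_p\mathcal S$ is bounded and takes values in $\mathbb T$. The functions $\mathcal S$, $p\cdot V$ and $\mathcal P:=-\nabla_x\mathcal S\cdot V$ are positive when $x\notin\mathscr M(p)$. They vanish, together with $V$, when $x\in\mathscr M(p)$.

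For a large constant $M$, the rates $\tau_{ij}=V_j+Mx_j$ are nonnegative. For $w\notin\Omega$ this follows from the formula for $V_0$. For $w\in\Omega$ it holds because $x$ stays in a compact subset of $\operatorname{int}\mathbb X$. These rates produce $V$ in (1), so they form an admissible rule. It remains to choose $\Sigma$.

We will use the following gluing twice. Let $\mathcal K$ be a point or a smooth embedded circle. Let $\Sigma$ and $\Sigma'$ agree on $\mathcal K$, with $\Sigma'-\Sigma$ being $L$-Lipschitz nearby. For any small $\delta>0$ there is a smooth $\lambda:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $t|\lambda'(t)|\le\delta$. It exists because $\int_0^\delta dt/t=\infty$. The gradient of the smooth function

$$\Sigma+\lambda(\operatorname{dist}(w,\mathcal K))\,(\Sigma'-\Sigma)\tag{9}$$

is within $L\delta$ of $(1-\lambda)\nabla\Sigma+\lambda\nabla\Sigma'$. Suppose all convex combinations of $\Sigma$ and $\Sigma'$ are good near $\mathcal K$, with a uniform margin and bounded gradients. Then (9) is good there for small $\delta$. The choice of $\delta$ depends only on the neighborhood, the margin and the bounds.

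*Step 3: prescribing the values on $\Gamma$.* Let

$$\Sigma'=1+e\cdot\phi-\psi_\varepsilon(a)+\psi_\varepsilon(0)+h.$$

It agrees with $\Sigma^0$ at $w_0$. The combination $(1-\lambda)\Sigma^0+\lambda\Sigma'$, for constant $\lambda\in[0,1]$, has

$$\Sigma_\phi=e-(1-\lambda)a,\qquad\Sigma_a=-(1-\lambda)\phi-\lambda\nabla\psi_\varepsilon,\qquad\Sigma_b=0,\qquad\Sigma_h=1.$$

By (L3), up to errors $O(|w-w_0|)$ that are uniform in $\varepsilon$ and $\lambda$, (7) equals $\phi_0\cdot e$ and (8) is at most $-\min\{\phi_0\cdot e,1/C\}$. Gluing at $w_0$ gives a good function $\Sigma^1$ that equals $\Sigma'$ on a ball independent of $\varepsilon$.

Fix $\varepsilon$ so small that this ball contains $\Gamma$, and drop the subscript $\varepsilon$. By (L3), $\Sigma^1$ is constant on $\Gamma$.

Let $\mu>0$ be the time average of $\dot a\cdot\dot\phi$. The function $\dot a\cdot\dot\phi-\mu$ has a periodic primitive. Extend this primitive from $\Gamma$ to a smooth function $\tilde\sigma$ with compact support in $\Omega$. For large $K$, the function $\Sigma^1+\tilde\sigma/K$ is good, and hence so is $\Sigma^2=K\Sigma^1+\tilde\sigma$. The value $\sigma(t)$ of $\Sigma^2$ along $\Gamma$ satisfies

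$$\dot\sigma=\dot a\cdot\dot\phi-\mu.\tag{10}$$

*Step 4: prescribing the velocity.* Along $\Gamma$, write $\mathsf A=\Sigma^2_a$ and $\mathsf B=\Sigma^2_\phi$. Since $b=0$ and $h=0$ there, goodness gives $\phi\cdot\mathsf B>0$ and $\mathsf A\cdot\mathsf B<0$. Let $\mathsf B^\perp$ be the component of $\mathsf B$ orthogonal to $\dot a$. With $\theta=\theta(a)$ the tube coordinate, define near $\Gamma$

$$\Sigma^3=\sigma(\theta)-K'\,\mathsf B^\perp(\theta)\cdot\big(a-a(\theta)\big)+W(a)\cdot\big(\phi-\phi(\theta)\big)+h.$$

This agrees with $\Sigma^2$ on $\Gamma$. There, by (10),

$$\Sigma^3_\phi=\dot a,\qquad\Sigma^3_a=-\mu\,\dot a/|\dot a|^2-K'\mathsf B^\perp.$$

For $(1-\lambda)\Sigma^2+\lambda\Sigma^3$ on $\Gamma$, (7) equals $(1-\lambda)\phi\cdot\mathsf B+\lambda\phi\cdot\dot a$, which is positive by (L2). Expression (8) equals

$$(1-\lambda)^2\mathsf A\cdot\mathsf B-\lambda^2\mu+\lambda(1-\lambda)\Big[\mathsf A\cdot\dot a-\mu\frac{\mathsf B\cdot\dot a}{|\dot a|^2}-K'|\mathsf B^\perp|^2\Big].$$

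Where $\mathsf B^\perp=0$, the vector $\mathsf B$ is a positive multiple of $\dot a$, because both have positive inner product with $\phi$. At those points the first two terms in the bracket are negative. By compactness, the bracket is negative on all of $\Gamma$ for large $K'$.

All convex combinations are therefore good on $\Gamma$, and so uniformly good near it. Gluing along $\Gamma$ gives a good function that equals $\Sigma^3$ near $\Gamma$ and $K\Sigma^0$ outside a compact subset of $\Omega$. Step 2 provides the rule, and (6) gives (5). ∎

## IV. Main Results

When $f_y$ is Hurwitz at an equilibrium of the ES, the linearized response of the intrinsic payoffs to $x$ has transfer function

$$G(s)=F_x+F_y(sI-f_y)^{-1}f_x.$$

The Jacobians are evaluated at the target unless we say otherwise. Write $G_{\mathcal N}=\Pi G|_{\mathcal N}$, let $\mathcal N_{\mathbb C}$ be the complexification of $\mathcal N$, and let $v^H$ be the conjugate transpose of $v$.

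The target is *regular* if $y^*\in\operatorname{int}\mathbb Y$, $f_y$ is Hurwitz, and $G_{\mathcal N}(0)$ is invertible. The *Popov condition* holds if there are $\alpha_1,\alpha_2\ge0$, not both zero, such that

$$\operatorname{Re}\Big[\Big(\alpha_1+\frac{\alpha_2}{i\omega}\Big)v^HG(i\omega)v\Big]\le0\qquad\text{for all }\omega>0,\ v\in\mathcal N_{\mathbb C}.\tag{11}$$

The case $\alpha_2=0$ is *antipassivity along the unpriced directions*.

### A. Obstructions

**Theorem 1.** *In each of the following cases, some smooth admissible rule has a locked cycle.*

*(i) The target is regular, $d\ge5$, and the Popov condition fails.*

*(ii) The target is regular, $d\ge4$, $G_{\mathcal N}(0)$ is not symmetric, and $\operatorname{Re}v^HG(i\omega)v>0$ for some $\omega>0$ and $v\in\mathcal N_{\mathbb C}$.*

*(iii) $F$ does not depend on $y$, and there is $x_0\in\operatorname{int}\mathbb X$ such that $\phi_0:=\Pi F(x_0)\neq0$, the bilinear form of $DF(x_0)$ is not symmetric on $\mathcal N\cap\phi_0^\perp$, and $v\cdot DF(x_0)v>0$ for some $v\in\mathcal N$.*

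*In cases (i) and (ii), the cycle can be placed in any neighborhood of the target.*

*Proof.* Steps 1–3 produce the loops required by Lemma 1 in cases (i) and (ii). Step 4 does so in case (iii).

*Step 1: two frequencies.* Let $\xi$ be a smooth periodic curve in $\mathcal N$, and let $\eta$ be the periodic response of $G_{\mathcal N}$ to $\xi$. With $\langle\cdot\rangle$ denoting the time average, set

$$J(\xi)=(J_1,J_2)=\big(\langle\dot\xi\cdot\dot\eta\rangle,\ \langle\dot\xi\cdot\eta\rangle\big).$$

For $\xi=\operatorname{Re}(ve^{i\omega t})$ this equals

$$J(\omega,v)=\tfrac12\big(\omega^2\operatorname{Re}v^HG(i\omega)v,\ \ \omega\operatorname{Im}v^HG(i\omega)v\big).$$

Thus (11) says that $\alpha_1J_1+\alpha_2J_2\le0$ for all sinusoids. We claim that there are $\omega_1,\omega_2>0$ and $v_1,v_2\in\mathcal N_{\mathbb C}$, whose real and imaginary parts do not span $\mathcal N$, with

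$$J(\omega_1,v_1)+J(\omega_2,v_2)\in(0,\infty)^2.\tag{12}$$

In case (i), the convex cone generated by the vectors $J(\omega,v)$ meets $(0,\infty)^2$. Otherwise a separating line would give (11). Every point of this planar cone is a nonnegative combination of two generators, and the coefficients can be absorbed into $v_1$ and $v_2$. Four real vectors cannot span $\mathcal N$, since $d\ge5$.

In case (ii), start with the given pair $(\omega_1,v_1)=(\omega,v)$. Since $G_{\mathcal N}(0)$ is not symmetric, a small change of $v_1$ makes $\operatorname{Im}v_1^HG(0)v_1\neq0$. Choose $v'\in\{v_1,\bar v_1\}$ so that $\gamma:=\operatorname{Im}v'^HG(0)v'>0$. For fixed $K$,

$$J\big(\omega_2,Kv'/\sqrt{\omega_2}\big)\to(0,K^2\gamma/2)\qquad\text{as }\omega_2\to0.$$

Taking $K$ large and then $\omega_2$ small gives (12). The real and imaginary parts span at most a plane.

*Step 2: moving off the target.* Choose a unit vector $\nu\in\mathcal N$ orthogonal to these real and imaginary parts, and put

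$$x_0=x^*+\delta\,G_{\mathcal N}(0)^{-1}\nu.$$

For small $\delta>0$, the ES with input $x_0$ has an equilibrium $y_0$ near $y^*$ with Hurwitz Jacobian, and

$$\phi_0:=\Pi F(y_0,x_0)=\delta\nu+o(\delta).$$

Let $\Pi_0$ be the orthogonal projection onto $\mathcal N_0=\mathcal N\cap\phi_0^\perp$. As $\delta\to0$, we have $\Pi_0v_j\to v_j$. Hence, for small $\delta$, (12) holds with $\Pi_0v_j$ in place of $v_j$ and with $G$ evaluated at $(y_0,x_0)$. Fix such a $\delta$, and use this $G$ from now on.

Perturb the frequencies to distinct rational numbers, and let $\xi$ be the sum of the two sinusoids. Cross terms average to zero, so $\xi$ is a periodic curve in $\mathcal N_0$ with $J_1,J_2>0$. These inequalities survive $C^1$-small changes of $\xi$. Embeddings of a circle are $C^1$-dense among smooth maps into a space of dimension at least three [21, Ch. 2]. Since $\dim\mathcal N_0\ge3$, we may assume that $\xi$ is embedded.

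*Step 3: making the correlation positive at every instant.* Choose a periodic scalar function $\zeta$ with $\dot\zeta=J_2-\dot\xi\cdot\eta$, and set

$$a_\varepsilon=\varepsilon\xi+\varepsilon^2\zeta\,\phi_0/|\phi_0|^2.\tag{13}$$

This curve is embedded because $\Pi_0a_\varepsilon=\varepsilon\xi$. Apply the implicit function theorem to the period map of the ES with input $x_0+a_\varepsilon$. It gives a periodic solution $y_\varepsilon$ that is smooth in $(t,\varepsilon)$ and equals $y_0$ at $\varepsilon=0$. Therefore, in $C^1$,

$$\phi_\varepsilon:=\Pi F(y_\varepsilon,x_0+a_\varepsilon)=\phi_0+\varepsilon\eta+O(\varepsilon^2).$$

Using $\phi_0\cdot\dot\xi=0$, we obtain

$$\phi_\varepsilon\cdot\dot a_\varepsilon=\varepsilon^2J_2+O(\varepsilon^3),\qquad\langle\dot a_\varepsilon\cdot\dot\phi_\varepsilon\rangle=\varepsilon^2J_1+O(\varepsilon^3).\tag{14}$$

This proves (L1) and (L2).

For (L3), take $e=\phi_0$. The functions $\phi_0\cdot(\phi_\varepsilon-\phi_0-a_\varepsilon)/\varepsilon$ of $t$ are bounded in $C^1$. Regard them as functions on the fixed embedded curve $\xi$, and extend them to smooth functions $g_\varepsilon$ on $\mathcal N_0$ with uniformly bounded gradients. Then

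$$\psi_\varepsilon(a)=|\phi_0|^2+\phi_0\cdot a+\varepsilon g_\varepsilon(\Pi_0a/\varepsilon)$$

has the required values on the loop and a uniformly bounded gradient. It also satisfies $e\cdot\nabla\psi_\varepsilon=|\phi_0|^2$.

*Step 4: case (iii).* Write $D=DF(x_0)$ and $\mathcal N_0=\mathcal N\cap\phi_0^\perp$. The set $\{v\in\mathcal N:v\cdot Dv>0\}$ is open, nonempty and symmetric, so it contains a vector $e$ with $\phi_0\cdot e>0$. For loops with $\phi=\Pi F(x_0+a)$, condition (L3) holds with $\psi(a)=e\cdot F(x_0+a)$.

Choose $\xi_1,\xi_2\in\mathcal N_0$ with $\xi_2\cdot D\xi_1>\xi_1\cdot D\xi_2$. The ellipse $\xi=\xi_1\cos t+\xi_2\sin t$ has $J_2>0$. By (13) and the first estimate in (14), it gives small embedded loops $a_\varepsilon$ with $F(x_0+a_\varepsilon)\cdot\dot a_\varepsilon>0$.

Fix a small $\varepsilon$. For $0<\delta<\varepsilon$, take a smooth $2\pi$-periodic function $k_\delta\ge0$ with $k_\delta(0)=1/\delta$ and $\oint k_\delta\le\delta$. Define a closed curve $\tilde a$ by

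$$\tilde a(0)=a_\varepsilon(0),\qquad\tilde a'=\dot a_\varepsilon+(k_\delta-\langle k_\delta\rangle)e.$$

As $\delta\to0$, $\tilde a\to a_\varepsilon$ uniformly. Since $F\cdot e>0$ near $x_0$, there is $t_1>0$ such that, for all small $\delta$,

$$F(x_0+\tilde a(t'))\cdot\tilde a'(t)>0\qquad\text{whenever }|t-t'|\le t_1.$$

Thus $\tilde a$ is an immersion, is injective on intervals of length $t_1$, and satisfies the first part of (L2). Uniform closeness to $a_\varepsilon$ then makes it an embedding.

The direction of $\tilde a'(0)$ tends to that of $e$. Hence $\tilde a'\cdot DF\,\tilde a'>0$ near $t=0$ for small $\delta$. If the parameter $t$ is traversed at a positive rate $\upsilon(t)$, the integral in (L2) becomes $\oint\upsilon\,\tilde a'\cdot DF\,\tilde a'\,dt$. This is positive when $\upsilon$ is large enough near $t=0$. The reparametrized loops satisfy (L1)–(L3).

*Step 5: the cycle is locked.* In each case, take the rule from Lemma 1, and let $x^\circ$ be $x_0$ plus the loop. Let $y^\circ=y_\varepsilon$ in cases (i) and (ii). In case (iii), let $y^\circ$ be any ES solution driven by $x^\circ$.

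Along this trajectory, $b=0$, $h=0$ and $\Pi p=\Pi F(y^\circ,x^\circ)$ for every reward. So $w\in\Gamma$, and (5) gives $V=\dot x^\circ$. This is the first property in Definition 3.

Now let $|r|\le R$, start near $(y^\circ,x^\circ)(0)$, and put $\theta_0=\theta(a(0))$. As long as $w\in\mathcal O$, (5) gives

$$|x(t)-x^\circ(t+\theta_0)|=e^{-t}|x(0)-x^\circ(\theta_0)|.$$

In cases (i) and (ii), the Hurwitz property gives a quadratic norm and constants $c_1,c_2>0$ such that any two ES solutions near $(y_0,x_0)$ satisfy

$$\tfrac{d}{dt}\|y-y'\|\le-c_1\|y-y'\|+c_2|x-x'|$$

almost everywhere. For small $\varepsilon$ this applies to $y(t)$ and $y^\circ(t+\theta_0)$. It bounds the error in $\phi$ by a constant times the initial error. In case (iii) the same bound is immediate. Finally, $|h|\le(R+|F|)|b|$.

For a small enough initial error, $w$ therefore never leaves $\mathcal O$. This proves the second property. ∎

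**Remark 1.** Theorem 1 also constrains fully designable payoffs. Append the state of a smooth dynamic mechanism to $y$, absorb its output into $F$, and take $\mathcal N=\mathbb T$. If $n\ge6$ and the resulting target is regular, then global convergence for all admissible rules forces (11). The proof in [1] weights $\delta$-passivity and positive correlation by $1$ and $k_3$. At the level of the linearization, every successful mechanism admits such a pair of weights.

When $F=F(x)$, let $\varpi$ be the one-form $F\cdot dx$ restricted to the slices $x+\mathcal N$. An alternating two-form vanishes on the kernel of a nonzero covector exactly when their wedge product is zero. The first two requirements on $x_0$ in (iii) therefore say that $\varpi\wedge d\varpi\ne0$ at $x_0$.

**Corollary 1.** *Let $F=F(x)$ be real analytic, and suppose that no admissible rule has a locked cycle. Then at least one of the following holds:*

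*(a) $v\cdot DF(x)v\le0$ for all $x\in\mathbb X$ and $v\in\mathcal N$;*

*(b) $\varpi\wedge d\varpi\equiv0$.*

*If $F$ is affine, $d\ge3$, $\Pi F$ vanishes at an interior point $x^*$, and $\Pi\,DF|_{\mathcal N}$ is invertible, then (b) implies that $DF$ is symmetric on $\mathcal N$.*

*Proof.* If (b) fails, analyticity makes $\varpi\wedge d\varpi$ nonzero on a dense set. If (a) fails, it fails on an open set. An interior point of the intersection satisfies (iii).

In the affine case, take any $\xi_1,\xi_2\in\mathcal N$. Some $x_0$ near $x^*$ has $\Pi F(x_0)$ nonzero and orthogonal to both. Then (b) gives $\xi_1\cdot DF\,\xi_2=\xi_2\cdot DF\,\xi_1$. ∎

For $\mathcal N=\mathbb T$, alternative (a) defines contractive games. By Frobenius' theorem, (b) says that, near each interior point where it is nonzero, $\Pi F$ is a positive function times a gradient.

### B. A stabilizing mechanism

In this subsection the ES has a unique equilibrium $\bar y(x)$ for each $x\in\mathbb X$, and $\bar y$ is smooth. Put $\bar F(x)=F(\bar y(x),x)$.

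**Theorem 2.** *Suppose there are constants $\kappa\ge0$ and $\epsilon,L>0$, and a $C^1$ function $\mathcal U\ge0$ on $\mathbb Y\times\mathbb X$, with the following properties.*

*(i) $\mathcal U$ has compact sublevel sets and vanishes exactly where $y=\bar y(x)$.*

*(ii) $v\cdot D\bar F(x)v<0$ for all $x\in\mathbb X$ and nonzero $v\in\mathcal N$. If $\kappa>0$, then $\Pi\bar F=\Pi\nabla\Phi$ for some smooth $\Phi$.*

*(iii) With $g=\nabla_x\mathcal U+F_yf+\kappa(F-\bar F)$, we have $|g|\le L|f|$, $|F_x|\le L$, and*

$$\nabla_y\mathcal U\cdot f+v\cdot g+v\cdot F_xv\le-\epsilon(|f|^2+|v|^2)\qquad\text{for all }v\in\mathcal N.\tag{15}$$

*Let $H=\bar F$ if $\kappa=0$, and $H=\nabla\Phi$ otherwise. Then, for all large $k$, the reward*

$$r(x)=H(x)-\bar F(x)-H(x^*)-k\,\Pi'(x-x^*)\tag{16}$$

*makes the target globally asymptotically stable for every admissible rule. The threshold for $k$ does not depend on the rule.*

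*Proof.* We have $\Pi r=0$, because $\Pi H=\Pi\bar F$ and $\Pi\bar F(x^*)=0$. Put

$$F^k(x)=H(x)-H(x^*)-k\Pi'(x-x^*),$$

so that $p=F-\bar F+F^k$. Split $v\in\mathbb T$ as $v_1+v_2$, with $v_1=\Pi v$. By (ii) and compactness, there are $c,C>0$ with

$$v\cdot DF^kv\le-c|v_1|^2+C|v_2||v|-k|v_2|^2.$$

For large $k$ this is negative definite on $\mathbb T$. Hence $(x-x^*)\cdot F^k(x)<0$ for $x\neq x^*$, and $x^*$ is the only solution of $x\in\mathscr M(F^k(x))$.

If $\kappa>0$, write $F^k=\nabla\Phi^k$ with $\Phi^k(x^*)=0$. Concavity gives $\Phi^k\le0$ on $\mathbb X$. If $\kappa=0$, set $\Phi^k=0$. Define

$$\mathcal L=\mathcal S(x,p)+\mathcal U(y,x)-\kappa\Phi^k(x).$$

With $v=\dot x$, relation (2) and the identity $F^k=p-(F-\bar F)$ give

$$\dot{\mathcal L}\le-\mathcal P-\kappa\,p\cdot v+\nabla_y\mathcal U\cdot f+v\cdot g+v\cdot F_xv+v\cdot Dr\,v.$$

The first two terms are nonpositive. Apply (15) to $v_1$ and use $\Pi\,Dr=0$. For a constant $C'$ independent of $k$ and of the rule,

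$$\dot{\mathcal L}\le-\epsilon(|f|^2+|v_1|^2)+C'|v_2|\big(|f|+|v_1|+|v_2|\big)-k|v_2|^2.$$

For large $k$, therefore,

$$\dot{\mathcal L}\le-\tfrac\epsilon2\big(|f|^2+|V|^2\big).\tag{17}$$

If either $\mathcal L$ or the right side of (17) vanishes, then $y=\bar y(x)$ and $x\in\mathscr M(F^k(x))$. So both vanish exactly at the target. Since $\mathcal L\ge\mathcal U$, its sublevel sets are compact, and Lyapunov's theorem applies. ∎

Call the model *linear* if $\mathbb Y=\mathbb R^m$, $f$ and $F$ are affine, and $A=f_y$ is Hurwitz.

**Corollary 2.** *Suppose the model is linear, $v\cdot G(0)v<0$ for nonzero $v\in\mathcal N$, and, for some $\kappa\ge0$ and $\epsilon_0>0$,*

$$\operatorname{Re}\Big[\Big(1+\frac\kappa{i\omega}\Big)v^HG(i\omega)v\Big]\le-\epsilon_0|v|^2\qquad\text{for all }\omega>0,\ v\in\mathcal N_{\mathbb C}.\tag{18}$$

*If $\kappa>0$, suppose also that $G_{\mathcal N}(0)$ is symmetric. Then Theorem 2 applies.*

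*Proof.* Here $F-\bar F=F_yA^{-1}f$. With $C_\kappa=F_y(I+\kappa A^{-1})$, set

$$Z(s)=F_x+C_\kappa(sI-A)^{-1}f_x=G(s)+\kappa\,\frac{G(s)-G(0)}{s}.$$

By (18), the symmetry assumption and continuity, $\operatorname{Re}v^HZ(i\omega)v<0$ for all $\omega\in\mathbb R\cup\{\infty\}$ and nonzero $v\in\mathcal N_{\mathbb C}$. The strict Kalman–Yakubovich–Popov lemma [22] states that, when $A$ has no imaginary eigenvalue, this is equivalent to the existence of a symmetric $Q$ with

$$2\eta\cdot Q(A\eta+f_xv)+v\cdot(C_\kappa\eta+F_xv)<0$$

for all nonzero $(\eta,v)\in\mathbb R^m\times\mathcal N$. Taking $v=0$ shows that $Q$ is positive definite, since $A$ is Hurwitz. Thus $\mathcal U=f\cdot Qf$ satisfies (i) and (iii).

For (ii), note that $D\bar F=G(0)$. If $\kappa>0$, take $\Phi=\frac12(x-x^*)\cdot\Lambda(x-x^*)$, where

$$\Lambda=\Pi G(0)+G(0)^\top\Pi-\Pi G(0)\Pi.$$

This matrix is symmetric, and $\Pi\Lambda=\Pi G(0)$. ∎

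For linear models with $d\ge5$ and $G_{\mathcal N}(0)$ symmetric negative definite, the Popov condition (11) is thus necessary for steerability, and its strict form (18) is sufficient.

### C. The exact criterion

For a matrix $\Delta$, let $F^\Delta=F+\Delta(x-x^*)$. This perturbation preserves the target.

**Theorem 3.** *Assume one of the following:*

*(L) the model is linear and $d\ge4$;*

*(S) $F=F(x)$, $d\ge3$, $\mathbb Y$ is compact, and $y^*$ is globally asymptotically stable for $\dot y=f(y,x^*)$.*

*Then the following statements are equivalent.*

*(a) For every sufficiently small $\Delta$, the target is steerable under the payoffs $F^\Delta$.*

*(b) The payoffs are strictly antipassive along the unpriced directions. In case (L), this means $\operatorname{Re}v^HG(i\omega)v<0$ for all $\omega\in[0,\infty]$ and nonzero $v\in\mathcal N_{\mathbb C}$. In case (S), it means $v\cdot DF(x)v<0$ for all $x\in\mathbb X$ and nonzero $v\in\mathcal N$.*

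*(c) There is $k$ such that the reward*

$$r(x)=-F(y^*,x^*)-k\,\Pi'(x-x^*)\tag{19}$$

*makes the target globally asymptotically stable for every admissible rule and every sufficiently small $\Delta$.*

*Proof.* Clearly (c) implies (a).

*(b) implies (c).* In case (L), use Corollary 2 with $\kappa=0$, for which (16) is (19). The strict inequalities persist for small $\Delta$ with the same $\mathcal U$, so one $k$ serves for all such $\Delta$.

In case (S), apply Theorem 2 to the population alone, with no ES, $\mathcal U=0$ and $\kappa=0$. Again $k$ is uniform for small $\Delta$. The full system is a cascade of two globally asymptotically stable systems with bounded trajectories. Such a cascade is globally asymptotically stable [23].

*(a) implies (b), case (L).* Suppose (b) fails. For any $\delta>0$, adding $\delta I$ to $G$ makes $\operatorname{Re}v^HG(i\omega)v$ positive for some $v$ and $\omega$. By continuity we may take $0<\omega<\infty$. A further arbitrarily small constant perturbation makes $G_{\mathcal N}(0)$ invertible and not symmetric. Theorem 1(ii) now contradicts (a).

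*(a) implies (b), case (S).* Suppose (b) fails. After adding $\delta(x-x^*)$ to $F$, some $v\in\mathcal N$ has $v\cdot DF\,v>0$ on an open subset of $\mathbb X$. Choose an interior point $x_0$ of this set with $\Pi(x_0-x^*)\ne0$, and choose orthonormal $e_1,e_2,e_3\in\mathcal N$.

Under a further perturbation $\Delta'$, the number $(\varpi\wedge d\varpi)_{x_0}(e_1,e_2,e_3)$ is a polynomial in $\Delta'$ of degree at most two. Its quadratic part is nonzero at any $\Delta'=\Pi\Delta'\Pi$ with

$$\Delta'-\Delta'^\top=e_2e_3^\top-e_3e_2^\top,\qquad\Delta'(x_0-x^*)=e_1.$$

Such a matrix exists, because its symmetric part can send the nonzero vector $\Pi(x_0-x^*)$ to any vector of $\mathcal N$. The polynomial is therefore nonzero at arbitrarily small $\Delta'$. Theorem 1(iii) then contradicts (a). ∎

## V. Bounds

The reward (16) depends only on $x$. Its size, and the instantaneous cost $x\cdot r$, are therefore at most $\max_{\mathbb X}|r|$, whatever the rule and the initial state.

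The transient can be bounded using only the rate bound $\bar\tau$. Nash stationarity gives $\mathcal S(x,0)=0$, and (1) gives $|V|\le2n\bar\tau$. By (2), $\mathcal S(x,p)\le2n\bar\tau|p|$. Integrating (17) yields, for all $t\ge0$,

$$\big(\mathcal U-\kappa\Phi^k\big)(t)+\frac\epsilon2\int_0^t\big(|\dot y|^2+|\dot x|^2\big)\le\big(\mathcal U-\kappa\Phi^k\big)(0)+2n\bar\tau|p(0)|.$$

In [1] the last term is removed by starting with $p(0)=0$. Here the component $\Pi p(0)$ is outside the policy maker's control.

## VI. Examples

### A. Delayed perception of risk

Let $\beta_i$ be the exposure of strategy $i$. A hazard $y_1$ follows the average exposure, and the perceived hazard $y_2$ follows $y_1$:

$$\dot y_1=\beta\cdot x-y_1,\qquad\dot y_2=y_1-y_2,\qquad F=-c-\mu x-\lambda y_2\beta.$$

Here $\mu>0$ measures congestion and $\lambda>0$ measures sensitivity to risk. Suppose that no reward can be attached to the strategies in a set $\mathcal I$ with at least five elements, and fix a target. We have

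$$G(s)=-\mu I-\frac{\lambda\,\beta\beta^\top}{(s+1)^2},\qquad\min_\omega\operatorname{Re}\frac1{(1+i\omega)^2}=-\frac18.$$

The equivalent statements of Theorem 3 therefore hold exactly when

$$\lambda\sum_{i\in\mathcal I}(\beta_i-\bar\beta_{\mathcal I})^2<8\mu,$$

where $\bar\beta_{\mathcal I}$ is the mean exposure over $\mathcal I$. A policy maker who may choose which strategies to price should leave unpriced a group with similar exposures.

### B. The role of symmetry

Consider a linear model with

$$G(s)=-\Big(1+\frac{\lambda s^2}{(s+1)^2}\Big)I+\delta K,$$

where $\lambda>8$, $d\ge4$, and $K$ is skew-symmetric with $\Pi K\Pi\ne0$. Antipassivity fails, since for real $v\neq0$ and $\omega^2=1/3$,

$$\operatorname{Re}v^HG(i\omega)v=(\lambda/8-1)|v|^2>0.$$

If $\delta=0$, the left side of (18) with $\kappa=1$ equals $-\big(1+\lambda\omega^2/(1+\omega^2)\big)|v|^2$. By Corollary 2, one price stabilizes the target for every admissible rule.

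If $\delta\neq0$, Theorem 1(ii) gives an admissible rule with a locked cycle. An arbitrarily small departure from a potential game thus makes a guarantee for all admissible rules impossible.

## VII. Conclusion

In the two settings of Theorem 3, strict antipassivity along the unpriced directions is exactly what a robust guarantee for all admissible rules requires. When it holds, a static price suffices. For nonlinear ESs with a regular target and $d\ge5$, the Popov condition remains necessary.

Three questions are left open. The first is the exact criterion when there are fewer unpriced directions than Theorem 3 assumes. The second is the gap between Theorems 1 and 2 when a nonlinear ES feeds back into the payoffs. The third concerns smaller classes of rules. The rules of Lemma 1 are built for the purpose and may have large revision rates, so a policy maker who knows that agents use pairwise comparisons, for example, may be able to do more.

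## References

[1] J. Certório, N. C. Martins, R. J. La, and M. Arcak, "Incentive designs for learning agents to stabilize coupled exogenous systems," arXiv:2403.18164, 2024.

[2] W. H. Sandholm, "Potential games with continuous player sets," *J. Econ. Theory*, vol. 97, 2001.

[3] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *J. Econ. Theory*, vol. 144, 2009.

[4] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[5] M. Arcak and N. C. Martins, "Dissipativity tools for convergence to Nash equilibria in population games," *IEEE Trans. Control Netw. Syst.*, vol. 8, 2021.

[6] N. C. Martins, J. Certório, and M. S. Hankins, "Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning," arXiv preprint, 2024.

[7] M. S. Hankins, J. Certório, T. Jeng, and N. C. Martins, "Nash equilibrium learning in large populations with first-order payoff modifications," arXiv:2504.16222, 2025.

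[8] T. Jeng and N. C. Martins, "Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov," arXiv:2610.04086, 2026.

[9] N. C. Martins, J. Certório, and R. J. La, "Epidemic population games and evolutionary dynamics," *Automatica*, vol. 153, 2023.

[10] S. Park, J. Certório, N. C. Martins, and R. J. La, "Epidemic population games and perturbed best response dynamics," arXiv:2401.15475, 2024.

[11] H. Zhang, S. Du, and R. Dong, "A controllability perspective on steering follow-the-regularized-leader learners in games," arXiv:2603.27081, 2026.

[12] M. A. Mabrok and J. S. Shamma, "Passivity analysis of higher order evolutionary dynamics and population games," *Proc. IEEE CDC*, 2016.

[13] S. Park, J. S. Shamma, and N. C. Martins, "Passivity and evolutionary game dynamics," *Proc. IEEE CDC*, 2018.

[14] H. Abdelraouf, V. Gupta, and J. S. Shamma, "Stabilization limits of payoff-based higher-order replicator dynamics," arXiv:2608.15308, 2026.

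[15] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[16] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Autom. Remote Control*, vol. 22, 1961.

[17] E. S. Pyatnitskii, "Existence of absolutely stable systems for which the Popov criterion fails," *Autom. Remote Control*, vol. 34, 1973.

[18] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[19] C. Carathéodory, "Untersuchungen über die Grundlagen der Thermodynamik," *Math. Ann.*, vol. 67, 1909.

[20] C. Bär and B. Hanke, "Local flexibility for open partial differential relations," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[21] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[22] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

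[23] P. Seibert and R. Suárez, "Global stabilization of nonlinear cascade systems," *Syst. Control Lett.*, vol. 14, 1990.
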